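# A Growth Dichotomy for Learning Substitutable Plane Graph Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Substitutable string languages are learnable from positive examples with polynomial time and data. For plane graph grammars, the corresponding result of Eyraud, Janodet, Oates and Papadopoulos assumes a polynomial bound on the number of patterns in a graph. We show that, without this assumption, the answer depends on the *growth* of the target language. If the growth is not polynomially bounded, a single algorithm finds a plane graph grammar for the target in polynomial time, from a characteristic sample polynomial in the size and thickness of the target grammar. No exponent depends on the ranks of the non-terminals. For languages of polynomial growth, and hence for the whole class, such learning is possible if and only if P = NP, even when any hypotheses with a polynomial membership test are allowed. The positive result combines an encoding of the grammar in three examples with a gap theorem: a plane graph grammar has either polynomial growth or exponential growth at an inverse polynomial rate. We also show that each substitutable plane graph grammar has a linear-time recognizer.

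**Keywords:** Plane graph grammars, substitutability, identification in the limit, growth of languages, NP-hardness.

## 1. Introduction

A distributional learner cuts its examples into substructures and contexts, and groups the substructures that share a context. A string has quadratically many factors, which allowed Clark and Eyraud [3] to learn the substitutable context-free languages in polynomial time. Richer objects can be cut in exponentially many ways, so the extensions of this result bound the interface between a substructure and its context, and the bound enters the exponent of the running time. This is the case for multiple context-free grammars [15, 20] and for context-free tree grammars [14]. It is also the case for the recent graph learner of Shoudai, Matsumoto, Suzuki and Uchida [18], which in addition uses membership queries and a bound on degrees.

Eyraud, Janodet, Oates and Papadopoulos [4] designed *Plane Graph Grammars* (PGG) so that graphs could be learned efficiently from positive data alone. These grammars rewrite faces, and both isomorphism and pattern search are polynomial for the graphs they generate [12]. The learner of [4] identifies every substitutable PGG language, but it enumerates all the patterns of its sample. It is therefore polynomial only under a polynomial bound on their number, called *polynomial rank*. The parser of [4] is analysed under the same condition, and its authors point to it as a main limitation.

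We determine what can be learned without it. Our criterion is that of de la Higuera [11], with the amount of data measured against the size and the thickness of the grammar [19]. We prove three results.

- Every substitutable PGG whose language has more than polynomial growth is identified with polynomial time and data, by one learner that outputs a PGG (Theorem 4.6). Ranks, degrees and numbers of patterns are unrestricted.
- For the remaining languages, identification with polynomial time and data is possible if and only if P = NP (Theorem 5.4). The lower bound holds for every representation of hypotheses in which membership or finiteness is decidable in polynomial time. If the hypotheses are PGG, it also holds with membership queries.
- Each substitutable PGG language is recognizable in linear time (Theorem 6.1).

The hard languages are thus the *small* ones: our lower bound uses languages with at most one graph of each size. The learner can then be shown every member up to any polynomial size, and it is still NP-hard to decide whether substitutability forces it to generalize. The argument opposes a finite language to an infinite one, as Gold's does [7]. The difficulty comes from the search for a simple closed curve, and is akin to that of splitting a planar graph into two connected parts with prescribed vertices [9].

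The positive result encodes the target grammar in three examples, by means of the extractors of [10]. The learner checks every decoded grammar against the rest of the sample, so further examples cannot mislead it. It is well known that teaching models leave room for coding (see [8] on collusion), and we make no claim about typical samples. We do show that the usual characteristic sample cannot suffice unless P = NP (Corollary 5.6).

The main work is to prove that the language has enough *small* graphs to carry the code. For strings, context-free languages have polynomial or exponential growth [2, 13], and the two cases are told apart by comparing the loops of a non-terminal [6]. We follow that plan, but our loops are annuli, which can twist and slide past one another, so the combinatorics of words does not apply. We also need bounds that are polynomial in the length of their boundaries.

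Section 2 fixes the definitions and Section 3 proves the gap theorem. The learner is given in Section 4 and the lower bound in Section 5. Section 6 deals with recognition, and Section 7 with open questions.

## 2. On plane graphs and their grammars

We use the objects of [4], but describe gluing by roots instead of vertex names.

### 2.1. Patterns, contexts and annuli

A *plane graph* is here a loopless 2-connected graph embedded in the oriented plane, possibly with trees hanging inside its inner faces. These are the graphs a PGG can generate. Plane-isomorphic graphs are identified. If gluing doubles an edge we keep both copies; this never happens in the languages of Section 5.

Each edge has two sides, called *darts*. A dart $d$ belongs to one face and has an origin. We write $\alpha(d)$ for the next dart of the same face and $\beta(d)$ for the other dart of the same edge. Thus $\sigma=\alpha\circ\beta$ turns around the origin.

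**Definition 2.1. (Pattern, context, annulus)**
A *pattern* is a plane graph with a root vertex on its outer cycle. The length of this cycle is its *rank*. A *context* is a plane graph with a distinguished inner face, the *hole*, which contains no tree and has a root vertex. An *annulus* is a context whose outer cycle is also rooted.

The two cycles of an annulus may share vertices and edges. In the *empty* annulus $\varepsilon$ they coincide, and so do their roots.

We write $C[x]$ for the graph obtained by gluing the pattern $x$ into the hole of $C$, root on root, when the lengths agree. In the same way, annuli $u,v$ give a pattern $u[x]$ and an annulus $uv$. The *faces of* a pattern, context or annulus are its inner faces other than the hole. Its *size* $|\cdot|$ is the number of darts in these faces. Size is additive under gluing, and for graphs it is within a factor two of the size used in [4].

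The following facts are classical.

**Lemma 2.2.**

1. The faces inside a simple cycle are connected to one another across edges not on the cycle. So are the faces outside it, including the outer face.
2. Starting from any inner face $f_1$, the inner faces can be ordered so that $f_1,\dots,f_i$ always fill a simple cycle $\gamma_i$, and $f_{i+1}$ meets $\gamma_i$ in a single path with at least one edge.

**Proof:**
The first item follows from the Jordan curve theorem. For the second, ignore the trees. The dual graph has no cut vertex, so it has an $st$-numbering [16] from $f_1$ to the outer face. All initial and final segments of this order are connected, and the edges between two complementary connected sets of faces form a simple cycle. If $f_{i+1}$ met $\gamma_i$ in two separate pieces, a closed curve through both, drawn within $f_{i+1}$ and the inside of $\gamma_i$, would disconnect the later faces. □

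By the first item, an occurrence of a pattern or of a context is determined by the image of one dart. We call this *rigidity*. It implies that $u[x]=u[y]$ only if $x=y$. As in [12], it also gives each plane graph $G$ a canonical binary code, of length at most $c_0|G|^2$ for a constant $c_0$, computable in polynomial time.

### 2.2. Grammars

**Definition 2.3. (Plane graph grammar [4])**
A PGG $\mathcal G$ has ranked non-terminals, some of which are axioms, and rules of two kinds:

- *lexical rules* $A\to x$, where $x$ is a pattern with one face;
- *productions* $A\to\rho(B_1,\dots,B_r)$ with $r\ge2$, where $\rho$ is a pattern without trees whose $r$ faces are rooted and labelled $B_1,\dots,B_r$.

Ranks must match the lengths of the corresponding cycles.

The *yields* of $A$ are its lexical right-hand sides and the patterns $\rho(y_1,\dots,y_r)$ obtained by gluing a yield $y_i$ of $B_i$ into each face. The language $L(\mathcal G)$ consists of the yields of the axioms, with roots forgotten. In [4] the faces of a production are listed in a concatenable order, which Lemma 2.2 provides. Every finite set of plane graphs has a PGG of linear size, with one non-terminal for each face.

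Target grammars are *reduced*: every non-terminal occurs in a complete derivation from an axiom. We fix a smallest yield $w_A$ of each $A$. The *thickness* $\tau$ is the largest $|w_A|$, and $\|\mathcal G\|$ is the total size of the right-hand sides. We put
$$s=\|\mathcal G\|+\tau .$$
An object is *small* if its size is bounded by a polynomial in $s$ that does not depend on $\mathcal G$.

An *elementary annulus* from $A$ to $B$ is obtained from a production for $A$ by taking one face labelled $B$ as the hole and filling the others with the chosen smallest yields. Its size is at most $s^2$. If $B$ is reachable from $A$, a product of at most $s$ elementary annuli leads from $A$ to $B$. In particular, each $B$ has a small context $C_B$ with $C_B[y]\in L(\mathcal G)$ for all yields $y$ of $B$.

## 3. The growth of plane graph languages

Let $g_L(n)$ be the number of graphs of size at most $n$ in $L$. We say that $L$ has *polynomial growth* if $g_L$ is bounded by some polynomial. This section does not use substitutability.

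**Theorem 3.1. (Growth gap)**
There is a polynomial $p$ such that, for every PGG $\mathcal G$, either $L=L(\mathcal G)$ has polynomial growth, or $g_L(t\,p(s))\ge2^t$ for all integers $t\ge1$.

We compare all the loops of a non-terminal with one periodic structure. A loop that departs from it causes exponential growth, and can be chosen small. The other loops are polynomially many.

### 3.1. Loops and colours

Fix a non-terminal $A$ of rank $k$. A *loop* is an annulus derived from $A$ whose hole is labelled $A$ and whose faces are all terminal. The *spine* of its derivation tree is the path from the root to the hole. Loops are closed under product and include $\varepsilon$.

A rooted cycle of length $k$ has $2k$ *positions*, namely its vertices and edges. An outer position $i$ of an annulus $v$ *passes* to the hole position $j$ if they are the same vertex or edge. This defines a partial injection $\pi_v$, and $\pi_{vv'}=\pi_{v'}\circ\pi_v$.

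A position is *permanent* if it passes through every loop. The image of a permanent position under a loop is permanent. Hence every loop permutes the permanent positions, and sends no other position to a permanent one.

**Lemma 3.2.** There is a small loop $u$ through which only the permanent positions pass.

**Proof:**
Let $i$ be non-permanent. Passing depends only on the productions along the spine. So there is a product of elementary annuli that starts at $A$, does not let $i$ pass, and ends at a non-terminal from which $A$ is reachable. A shortest one never repeats a pair (non-terminal, current position of $i$), so it is small. Completing it back to $A$ gives a small loop $v_i$ through which $i$ does not pass.

Start with $u=\varepsilon$. While some non-permanent position passes through $u$, say to $j$, replace $u$ by $uv_j$. Each round shrinks the domain of $\pi_u$, so there are at most $2k$ rounds. □

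If all positions are permanent, the only loop is $\varepsilon$, because productions have at least two faces. We leave this case aside, fix $u$, and put $m=|u|>0$. For a loop $v$, consider the two-way infinite product
$$W(v)=\cdots u\,u\,v\,u\,u\cdots,\qquad W=W(\varepsilon).$$
The copies of $u$ on the *left* lie outside $v$, and those on the *right* lie in its hole.

We view $W(v)$ as the set of darts of the faces of its factors, equipped with $\alpha$ and $\beta$. A permanent edge carries no dart. Any other edge or vertex passes through no copy of $u$. Such an edge therefore carries two darts, and such a vertex is completely surrounded by finitely many faces. In particular $\alpha$ and $\beta$ are defined everywhere, and neither jumps over a copy of $u$.

The *label* of a dart $d$ consists of

- the isomorphism type of its face, trees included, with $d$ marked, and
- the degree of its origin, replaced by $\infty$ if the origin is permanent.

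Two darts are *$t$-alike* if every sequence of at most $t$ moves $\alpha,\beta$ leads them to darts with equal labels. They are *alike* if this holds for all $t$.

The classes of alike darts of $W$ are called *colours*. Each colour has a label, and $\alpha,\beta$ act on colours. Modulo the shift, $W$ is an automaton with $m$ states. So there are at most $m$ colours, and by Moore's theorem [17], $m$-alike darts of $W$ are alike.

**Definition 3.3. (Tame loop)**
A *colouring* is a map from darts to colours that preserves labels and commutes with $\alpha$ and $\beta$. A loop $v$ is *tame* if $W(v)$ has a colouring, and *wild* otherwise.

We use two consequences of the definition.

**(A)** In a colouring, each dart is alike to the darts of its colour. Thus the colouring is unique, and a dart in a copy of $u$ far enough from $v$ has the same colour as in $W$.

**(B)** If every dart of $W(v)$ is $(m+1)$-alike to some dart of $W$, then $v$ is tame. Indeed, give each dart the colour of the darts of $W$ that are $m$-alike to it. The hypothesis makes this map commute with $\alpha$ and $\beta$.

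### 3.2. Wild loops

**Lemma 3.4.** If $v$ is wild, there are loops $u',v'$ of size polynomial in $m+|v|$ such that $v'[x]\ne u'[y]$ for all patterns $x,y$.

**Proof:**
By (B), some dart $d$ of $W(v)$ is $(m+1)$-alike to no dart of $W$. It lies in $v$ or within $m+2$ copies of it. Put
$$v'=u^{2m+5}\,v\,u^{2m+5},\qquad u'=u^{|v'|}.$$
Then $v'$ contains all darts within $m+1$ moves of $d$, and all faces around their non-permanent origins.

Suppose $v'[x]=u'[y]$. By Lemma 2.2, each face of $v'$ is reached from the outer face by a path of at most $|v'|$ faces of $v'$. This path crosses the outer cycle at a non-permanent edge, so its first face lies in the first copy of $u$ in $u'$. By induction, its $j$-th face lies in the first $j$ copies. Hence every face of $v'$ is a face of $u'$.

The permanent vertices are the same on both sides, since they occupy the same outer positions. So $d$ is $(m+1)$-alike to a dart of $u'$, regarded as a part of $W$. This is a contradiction. □

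**Lemma 3.5.** If there is a wild loop, there is a small one.

**Proof:**
We build derivation trees from the top, and show that a polynomial number of states controls tameness.

*Parts.* Let $\nu$ be a node in the derivation of a loop $v$. The *cycle* of $\nu$ is the boundary of the face it stands for. The *part* of $\nu$ consists of the faces derived from $\nu$, together with all right copies of $u$ if $\nu$ is on the spine. The other faces of $W(v)$ form the *rest*. Lemma 2.2, applied to the cycle of $\nu$ in $u^cvu^c$ for large $c$, gives:

1. every face of the rest is connected, within the rest, to copies of $u$ arbitrarily far from $v$;
2. if $\nu$ is on the spine, the same holds for its part;
3. if $\nu$ is off the spine, its part is connected.

*Changing a subtree.* Suppose that $v$ is tame and that $v^*$ is obtained by changing the subtree at $\nu$. This does not affect which vertices and edges of the cycle of $\nu$ are permanent, and the part has no permanent vertex off that cycle. Each non-permanent edge of the cycle has one dart in the part and one in the rest.

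If $v^*$ is tame, the two colourings agree on the rest, by (A) and item 1. Therefore $v^*$ is tame if and only if both of the following hold:

- each non-permanent vertex of the cycle is the origin of equally many darts in the old part and in the new one;
- the new part has a colouring that agrees with the old one on the darts along the cycle, where the vertices of the cycle keep their old degree labels.

These conditions involve only the coloured old part and the new part. When they hold, the new colouring is determined by the same data.

*States.* Give each node labelled $B$ a *default* subtree. Off the spine, it is a fixed derivation of $w_B$. On the spine, it is a fixed derivation of a small annulus from $B$ to $A$, which is $\varepsilon$ when $B=A$.

In a tame loop, the *state* of a node carrying its default subtree consists of its non-terminal, whether it is on the spine, and the colouring of its part. Off the spine there are at most $m$ colourings for each $B$, by item 3. On the spine there is at most one, by item 2 and (A). So there are at most $s(m+1)$ states.

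*Expansions.* To *expand* such a node is to replace its default subtree by one rule, with default subtrees at the children. On the spine we also choose which child continues the spine. By the above, the state and these choices determine whether the loop stays tame. If it does, they determine the states of the children. The other unexpanded nodes keep their states, since their parts lie in the rest.

Every loop arises from the tame loop $\varepsilon$ by expansions. For a wild loop, consider the first expansion that destroys tameness. The state of its node is reached from the state of the root by a chain of parent-to-child steps that preserve tameness. A shortest such chain has fewer than $s(m+1)$ steps. Perform only the expansions of this chain, and then the destructive one. The resulting loop is wild, and it is small because each expansion adds a small number of darts. □

### 3.3. Tame loops

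**Lemma 3.6.** For fixed $\mathcal G$ and $A$, there are $O(n^m)$ tame loops of size at most $n$.

**Proof:**
Let $v$ be tame. We first construct an isomorphism from $W(v)$ to $W$ that is the identity on the left copies. By (A) and connectivity, the two colourings agree on those copies.

Let $X,Y$ be the two structures, in either order. We extend the identity to a colour-preserving map $f:X\to Y$ that commutes with $\alpha$ and $\beta$. Treat the remaining factors of $X$ from left to right. Within a factor, take the order of Lemma 2.2 that starts at its hole, and treat the faces in reverse. Each new face $F$ then borders the treated faces along a single path $P$. The inner vertices of $P$ are not permanent, and $F$ is the only untreated face around them.

Let $d$ be the dart of $F$ on the first edge of $P$, and set $f(d)=\beta f(\beta d)$. This dart has the colour of $d$, so its face has the same type as $F$. Hence $f$ extends to $F$ and its trees.

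It remains to check that $f$ commutes with $\beta$ on the later edges of $P$, which we do in order. Let $e$ be such an edge. Let $z$ be the vertex it shares with the preceding edge, $\delta$ the degree of $z$, and $a$ the dart of $e$ with origin $z$. Put $b=\sigma(a)$. The walk from $b$ to $a=\sigma^{\delta-1}(b)$ crosses only edges already checked, so $f(a)=\sigma^{\delta-1}f(b)$. The origin of $f(b)$ also has degree $\delta$. Therefore
$$\alpha\beta f(a)=f(b)=\alpha f(\beta a),$$
and so $\beta f(a)=f(\beta a)$.

We obtain maps in both directions. Their composites fix the left copies, to which every dart is connected, so the maps are mutually inverse.

Now let $|v|\le n$ and let $f_v:W(v)\to W$ be this isomorphism. A dart of the first right copy is at distance at most $n+m$ from the left copies. Its image thus lies in the first $n+m$ right copies of $W$. So the restriction of $f_v$ to the first right copy takes at most $(m(n+m))^m$ values.

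Suppose that two tame loops $v_1,v_2$ give the same restriction and that $\pi_{v_1}=\pi_{v_2}$. Then $f_{v_2}^{-1}f_{v_1}$ fixes the left copies and the first right copy, hence all right copies. It therefore maps the faces of $v_1$ onto those of $v_2$, respecting all boundary positions, and $v_1=v_2$. Finally, the number of possible maps $\pi_v$ does not depend on $n$. □

### 3.4. Proof of Theorem 3.1

Suppose that some non-terminal $A$ has a wild loop. Lemmas 3.5 and 3.4 give small loops $u',v'$. Let $a$ be a small annulus from an axiom to $A$. The patterns
$$(a\,v_1\cdots v_j)[w_A],\qquad v_1,\dots,v_j\in\{u',v'\},$$
are pairwise distinct: cancel the common prefix by rigidity and apply Lemma 3.4. Forgetting the root identifies at most $s$ of them at a time. Taking $j=t+s$ gives at least $2^t$ graphs of size at most $t\,p(s)$, for a fixed polynomial $p$.

Otherwise, by Lemma 3.6, every non-terminal has polynomially many loops of size at most $n$. We show, by induction on a set $N$ of non-terminals, that polynomially many yields of size at most $n$ have a derivation using only $N$.

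In such a derivation with root $B$, choose a node labelled $B$ with no other $B$ below it. The yield is then $v[x]$, where $v$ is a loop at $B$. The pattern $x$ is either lexical or of the form $\rho(y_1,\dots,y_r)$, with each $y_i$ derived using only $N\setminus\{B\}$. There are polynomially many choices for $v$ and for each $y_i$, which completes the induction. □

## 4. Learning substitutable plane graph languages

### 4.1. Substitutability and the learning criterion

**Definition 4.1. (Substitutable language [4])**
A language $L$ is *substitutable* if $C[x],C[y],C'[x]\in L$ implies $C'[y]\in L$, for all contexts $C,C'$ and patterns $x,y$. A PGG is substitutable if its language is.

Write $x\equiv_L y$ when $x$ and $y$ have the same rank and $C[x]\in L\Leftrightarrow C[y]\in L$ for every $C$. This relation is preserved by gluing into an annulus. In a substitutable language it holds as soon as $x$ and $y$ share one context.

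The size $\|S\|$ of a finite sample $S$ is the sum of the sizes of its graphs.

**Definition 4.2. (Polynomial time and data)**
A *characteristic sample* of $L$, for a given learner, is a finite set $CS\subseteq L$ such that the learner's hypothesis denotes $L$ on every finite $S$ with $CS\subseteq S\subseteq L$. The learner identifies a class of PGG with *polynomial time and data* if it runs in time polynomial in $\|S\|$, and the language of each grammar of the class has a characteristic sample of size polynomial in $s$. Both polynomials are common to the whole class.

This is Definition 5.8 of [4], together with the bound on data discussed in Section 5.3.3 of that paper.

### 4.2. The learner

Finding suitable patterns is hard, but checking proposed ones is easy.

**Definition 4.3. (Certified grammar)**
A *certified grammar* is a PGG together with a pattern $x_B$ and a context $D_B$ of the right rank for each non-terminal $B$. Its *witnesses* are the graphs

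- $D_B[x_B]$, for each non-terminal $B$;
- $x_B$, for each axiom $B$;
- $D_B[x]$, for each lexical rule $B\to x$;
- $D_B[\rho(x_{B_1},\dots,x_{B_r})]$, for each production $B\to\rho(B_1,\dots,B_r)$.

A sample *supports* the certified grammar if it contains all the witnesses.

We fix an explicit binary encoding of certified grammars. For $|G|\le n$, let $\mathrm{code}_n(G)$ be the canonical code of $G$, padded with $10\cdots0$ to length $\ell(n)=c_0n^2+1$.

We use the following case of a theorem of Guruswami, Umans and Vadhan [10]. For $1\le q\le \ell/2$ there are functions
$$E_{\ell,q}:\{0,1\}^{\ell}\times\{0,1\}^{O(\log\ell)}\to\{0,1\}^q,$$
uniformly computable in polynomial time, with this property. If the first argument is uniform on a set of at least $4^q$ strings, and the second argument (the *seed*) is uniform and independent, then the output is within statistical distance $1/4$ of uniform.

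**Algorithm 1:** Learner for substitutable plane graph languages

**Input:** a finite set $S$ of plane graphs
**Output:** a PGG $\mathcal H$

1. Let $\mathcal H$ be a PGG that generates exactly $S$.
2. For all $n\le\|S\|$, all $q\le\ell(n)/2$, all $G_1,G_2\in S$ of size at most $n$, and all seeds $a_1,a_2$:
   - compute the bitwise sum $z=E_{\ell(n),q}(\mathrm{code}_n(G_1),a_1)\oplus E_{\ell(n),q}(\mathrm{code}_n(G_2),a_2)$;
   - if $z$ encodes a certified grammar supported by $S$, add its rules and axioms to $\mathcal H$, with fresh non-terminals.
3. Return $\mathcal H$.

### 4.3. Identification in the limit

#### 4.3.1. Time complexity

Seeds have logarithmic length, so step 2 has polynomially many rounds. Each round builds polynomially many witnesses and looks up their canonical codes in $S$. The running time is therefore bounded by a fixed polynomial in $\|S\|$.

#### 4.3.2. The hypothesis stays inside the target

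**Lemma 4.4.** Let $L$ be substitutable. A certified grammar supported by some $S\subseteq L$ generates only graphs of $L$.

**Proof:**
We show by induction that every yield $y$ of $B$ satisfies $y\equiv_L x_B$. A lexical right-hand side shares the context $D_B$ with $x_B$. If $y=\rho(y_1,\dots,y_r)$, replacing the $y_i$ one at a time gives $y\equiv_L\rho(x_{B_1},\dots,x_{B_r})$, and the latter pattern shares $D_B$ with $x_B$. For an axiom $B$ we have $x_B\in L$, hence $y\in L$. □

#### 4.3.3. The hypothesis reaches the target

Certify the target $\mathcal G$ by taking $x_B=w_B$ and $D_B=C_B$. Its set of witnesses $CS_0(\mathcal G)$ is a small subset of $L(\mathcal G)$, and is essentially the characteristic sample of [4]. The encoding $z_*$ of this certified grammar has a small length $q$.

**Lemma 4.5.** Let $L=L(\mathcal G)$ be infinite and substitutable, and let $n$ be least with $g_L(n)\ge4^q$. There are three graphs of $L$, of size at most $n$, that complete $CS_0(\mathcal G)$ to a characteristic sample.

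**Proof:**
Let $I$ be the set of values $E_{\ell(n),q}(\mathrm{code}_n(G),a)$, where $G\in L$ has size at most $n$ and $a$ is a seed. There are at least $4^q$ distinct codes, so $2q\le\ell(n)$ and $I$ contains at least three quarters of $\{0,1\}^q$. Hence $I$ meets $z_*\oplus I$. In other words, two graphs $G_1,G_2\in L$ and two seeds produce $z_*$.

By minimality of $n$, some $G_3\in L$ has size exactly $n$. If $CS_0(\mathcal G)\cup\{G_1,G_2,G_3\}\subseteq S\subseteq L$, then $n\le\|S\|$. The algorithm thus computes $z_*$ and accepts it, so $L\subseteq L(\mathcal H)$. Lemma 4.4 gives the other inclusion. □

**Theorem 4.6.** Algorithm 1 runs in polynomial time, and every substitutable PGG language has a characteristic sample for it. It identifies with polynomial time and data the class of all substitutable PGG whose language does not have polynomial growth.

**Proof:**
A finite language is its own characteristic sample, by step 1 and Lemma 4.4. Infinite languages are covered by Lemma 4.5. If the growth is not polynomial, Theorem 3.1 gives $n\le2q\,p(s)$, so the sample is small. □

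## 5. Languages of polynomial growth

A lower bound needs some requirement on hypotheses, since the sample itself could otherwise serve as one. We call a class of hypotheses *testable* if at least one of the following is decidable in polynomial time:

- whether a given graph belongs to the language of a given hypothesis;
- whether the language of a given hypothesis is finite.

PGG are testable: a reduced PGG generates an infinite language exactly when it has a recursive non-terminal.

### 5.1. The construction

It is NP-complete to decide whether a cubic 3-connected planar graph $\Gamma$ is Hamiltonian [5]. Let $\Gamma$ have $h\ge4$ vertices and fix an embedding. Replace each vertex by a triangular inner face, with one incident edge at each corner. In the $i$-th triangle, mark an edge $e_i$ that is not on the outer face. Call the resulting plane graph the *frame*.

**Lemma 5.1.** The frame has a simple cycle through all marked edges if and only if $\Gamma$ is Hamiltonian.

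**Proof:**
Such a cycle visits every triangle and uses exactly two of the three edges leaving it. Contracting the triangles gives a Hamiltonian cycle. Conversely, any two corners of a triangle are joined, inside the triangle, by a simple path through its marked edge. □

Number the inner faces of the frame from 1, and hang $j$ pendant edges at one corner of the $j$-th face. For $n\ge0$, let $H_n$ be obtained by replacing each $e_i$ with $n+1$ parallel paths of length two. These paths form the $i$-th *bundle*, and the $n$ quadrilaterals between them are its *lenses*. The other inner faces are the *frame faces*. Each bundle lies between two frame faces. Put
$$L_\Gamma=\{H_n:n\ge0\}.$$
The graphs $H_n$ are simple, their sizes are strictly increasing, and $n<|H_n|=O(h^2+hn)$.

The pendant edges distinguish the frame faces from one another and from the lenses, and leave them no symmetry. So a dart of a frame face can be identified from that face alone. By rigidity, a pattern or context that contains a frame face has at most one occurrence in each $H_n$.

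**Lemma 5.2.** Suppose that $C[x]=H_a$, $C[y]=H_b$ and $C'[x]=H_c$. Then at least one of the following holds:

1. $C'[y]\in\{H_b,H_c\}$;
2. the frame faces of $x$ fill a simple cycle of the frame through all marked edges, and $C'[y]=H_{b+c-a}$.

**Proof:**
Let $\gamma$ be the boundary of $x$ in $H_a$. Say that a bundle is *inside* (respectively *outside*) if its lenses and its two frame faces are all inside (respectively outside) $\gamma$. Say that it is *crossed* if $\gamma$ follows exactly one of its paths.

If $\gamma$ follows two paths of one bundle, it is their union, and all other bundles are outside. Otherwise each bundle is inside, outside or crossed. So the following cases are exhaustive.

*Some bundle is outside.* Then $C$ contains this bundle with its two frame faces, which forces $b=a$. The occurrence of $C$ in $H_a$ is unique, so $y=x$ and $C'[y]=H_c$.

*Some bundle is inside.* In the same way $c=a$. The occurrence of $x$ in $H_a$ is unique, so $C'=C$ and $C'[y]=H_b$.

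*All bundles are crossed.* Then $\gamma$ projects to a simple cycle of the frame through all marked edges. The frame faces of $y$ are those missing from $C$, that is, those of $x$. Likewise $C'$ has the same frame faces as $C$. Hence the cuts in $H_b$ and $H_c$ project to the same cycle, and they also cross every bundle.

Let $x$ contain $n_i$ lenses of bundle $i$. This number can be read from $x$ alone, by counting the lenses stacked against the relevant frame face. Similarly, $a-n_i$ can be read from $C$. So $y$ contains $b-a+n_i$ lenses of that bundle, and $C'$ contains $c-n_i$.

Collapsing each bundle to one path sends the root of a cut to a vertex of $H_0$. This vertex can also be read from either side of the cut alone, so it is the same for $x$, $C$, $y$ and $C'$. Gluing $y$ into $C'$ therefore reassembles the frame, with $b+c-a$ lenses in every bundle. □

**Lemma 5.3.** If $\Gamma$ is not Hamiltonian, every subset of $L_\Gamma$ is substitutable. If $\Gamma$ is Hamiltonian, $L_\Gamma$ is substitutable and has a PGG with $s=O(h^2)$.

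**Proof:**
Both claims about substitutability follow from Lemmas 5.1 and 5.2.

For the grammar, let $\gamma$ be a simple cycle of $H_0$ through all bundles. Take one non-terminal with one lexical rule for each frame face, and one for the lens. Add an axiom and a non-terminal $A$ whose rank is the length of $\gamma$, with three rules:

- the axiom produces the frame faces outside $\gamma$, around a face labelled $A$;
- $A$ produces a face labelled $A$ with one lens attached along each of the $h$ bundle paths;
- $A$ produces the frame faces inside $\gamma$ (by a lexical rule if there is only one).

Using the second rule $n$ times gives $H_n$. □

### 5.2. The complexity of identification

**Theorem 5.4.** The following statements are equivalent.

1. P = NP.
2. The substitutable PGG are identifiable with polynomial time and data, using some testable class of hypotheses.
3. The same holds for the substitutable PGG whose language has polynomial growth.
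4. The same holds for the substitutable PGG that generate at most one graph of each size.

**Proof:**
Clearly (2) implies (3), and (3) implies (4).

Assume (4), with a non-decreasing polynomial $p_0$ bounding the data. Given $\Gamma$, let $N=p_0(c_1h^2)$, where $c_1h^2$ is the bound of Lemma 5.3. Run the learner on
$$S=\{H_0,\dots,H_N\}.$$
If $\Gamma$ is Hamiltonian, $L_\Gamma$ has a characteristic sample of size at most $N$. That sample is contained in $S$, so the hypothesis denotes $L_\Gamma$.

If $\Gamma$ is not Hamiltonian, $S$ is itself a language of the class. It contains its own characteristic sample, so the hypothesis denotes $S$.

Testing either finiteness or the membership of $H_{N+1}$ thus decides Hamiltonicity in polynomial time, which gives (1).

Now assume (1). Let a finite sample $S$ denote the set $K(S)$ of graphs generated by certified grammars that $S$ supports, and let the learner return $S$. By Lemma 4.4, $K(S)=L(\mathcal G)$ whenever $\mathcal G$ is substitutable and $CS_0(\mathcal G)\subseteq S\subseteq L(\mathcal G)$.

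It remains to see that deciding $G\in K(S)$ is in NP. A derivation of $G$ has at most $2|G|$ nodes, and we need only guess the rules and non-terminals it uses. Each of their right-hand sides, patterns $x_B$ and contexts $D_B$ is no larger than a witness, hence has size at most $\|S\|$. Under (1), these hypotheses are therefore testable. □

**Corollary 5.5.** Unless P = NP, no learner that outputs PGG achieves (4), even with membership queries.

**Proof:**
Run the learner on the sample $S$ above, within its time bound, and answer its queries according to $L_\Gamma$. If $\Gamma$ is Hamiltonian, the output generates $L_\Gamma$. Once reduced, it has a non-terminal $B$ with a non-empty loop $v$.

Let $x$ be any yield of $B$. Apply Lemma 5.2 with $C=C_B$, $y=v[x]$ and $C'=C_B[v]$. The graph $C'[y]$ is larger than $C[y]=C'[x]$, so the second alternative holds.

We can compute bottom-up, in polynomial time, the set of frame faces in one yield of each non-terminal. We accept $\Gamma$ if one of these sets fills a simple cycle through all marked edges. By Lemma 5.1 and the above, this happens exactly when $\Gamma$ is Hamiltonian. □

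The same construction shows that the additional examples in Lemma 4.5 cannot simply be omitted.

**Corollary 5.6.** Unless P = NP, no polynomial-time learner that outputs PGG has $CS_0(\mathcal G)$ as a characteristic sample for all substitutable $\mathcal G$ of exponential growth.

**Proof:**
Take four quadrilateral faces $f,g,a,b$, distinguished by a pendant path of length $2,3,4,5$ at one corner. Let $L_0$ consist of the stacks $f\,w\,g$ with $w\in\{a,b\}^*$, arranged like the lenses of a bundle, with the marked corners at the same pole.

This language has a fixed PGG $\mathcal G_0$ and exponential growth. It is substitutable, since the contexts of a pattern depend only on its root and on whether it contains $f$ and $g$. It shares no face type and no outer length with $L_\Gamma$. So its union with a substitutable subset of $L_\Gamma$ is substitutable.

Add $L_0$ to both targets in the proof of Theorem 5.4, and add $CS_0(\mathcal G_0)$ to the sample. Delete the lexical rules for $f,g,a,b$ from the output and test finiteness. This decides Hamiltonicity. □

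## 6. Recognizing substitutable languages

For a fixed substitutable language, membership can be decided without enumerating patterns. Clark and Eyraud [3] proposed reduction systems for substitutable string languages, and reduction is a standard way to recognize finite-index properties of graphs of bounded tree-width [1]. Rigidity lets us apply the idea here.

**Theorem 6.1.** For each substitutable PGG $\mathcal G$, membership in $L=L(\mathcal G)$ is decidable in linear time.

**Proof:**
Consider the finitely many reductions $y\to w_B$, where $y$ is a yield of $B$ and $|w_B|<|y|\le s^2$. Since $y$ and $w_B$ share $C_B$, reducing *any* occurrence of $y$ preserves both membership and non-membership.

Let $G\in L$ with $|G|>\tau$. In a derivation of $G$, take a lowest node whose yield is not of minimum size for its non-terminal. Its children have yields of size at most $\tau$, so its own yield has size at most $s^2$. Thus $G$ is reducible.

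It therefore suffices to reduce the input for as long as possible, and to look up the result among the members of $L$ of size at most $\tau$.

Keep a list of candidate occurrences, each given by a reduction and the image of one dart. By rigidity, a candidate is checked and applied in constant time. The list initially has linear length. A reduction leaves the surviving faces, their vertices and their mutual adjacencies unchanged. Every new occurrence thus contains a new face, so only constantly many candidates need to be added. Each reduction decreases the size, so the total time is linear. □

## 7. Discussion

Planarity makes it easy to compare two patterns and to find a given pattern in a graph. It does not make it easy to find a pattern that explains how two examples differ. Theorem 5.4 shows that this search is an obstacle for every learner with testable hypotheses, so the result of [4] cannot be extended to the whole class with polynomial time and data unless P = NP. Theorem 4.6 shows that the obstacle can be avoided for all languages of more than polynomial growth, because these have enough small graphs to indicate where to cut. By Corollary 5.6, this requires examples beyond the usual ones.

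Three questions remain. First, when P = NP our learner for the whole class uses the hypotheses $K(S)$, and we do not know whether it can always output a PGG instead. Second, the constant in Theorem 6.1 may be exponential in $s$, and we do not know whether substitutability makes membership polynomial when the grammar is part of the input. Third, the lower bound depends on patterns being bounded by simple cycles. It would be useful to know whether cuts that may run through faces lead to a class learnable from ordinary characteristic samples, with no bound on the interface.

## References

[1] Arnborg S, Courcelle B, Proskurowski A, Seese D. An algebraic theory of graph reduction, Journal of the ACM, 1993;40(5):1134–1164.

[2] Bridson MR, Gilman RH. Context-free languages of sub-exponential growth, Journal of Computer and System Sciences, 2002;64(2):308–310.

[3] Clark A, Eyraud R. Polynomial identification in the limit of substitutable context-free languages, Journal of Machine Learning Research, 2007;8:1725–1745.

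[4] Eyraud R, Janodet JC, Oates T, Papadopoulos F. Designing and learning substitutable plane graph grammars, Fundamenta Informaticae, 2016;146:403–430.

[5] Garey MR, Johnson DS, Tarjan RE. The planar Hamiltonian circuit problem is NP-complete, SIAM Journal on Computing, 1976;5(4):704–714.

[6] Gawrychowski P, Krieger D, Rampersad N, Shallit J. Finding the growth rate of a regular or context-free language in polynomial time, International Journal of Foundations of Computer Science, 2010;21(4):597–618.

[7] Gold EM. Language identification in the limit, Information and Control, 1967;10(5):447–474.

[8] Goldman SA, Mathias HD. Teaching a smarter learner, Journal of Computer and System Sciences, 1996;52(2):255–267.

[9] Gray C, Kammer F, Löffler M, Silveira RI. Removing local extrema from imprecise terrains, Computational Geometry, 2012;45(7):334–349.

[10] Guruswami V, Umans C, Vadhan S. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes, Journal of the ACM, 2009;56(4), article 20.

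[11] de la Higuera C. Characteristic sets for polynomial grammatical inference, Machine Learning, 1997;27(2):125–138.

[12] de la Higuera C, Janodet JC, Samuel E, Damiand G, Solnon C. Polynomial algorithms for open plane graph and subgraph isomorphisms, Theoretical Computer Science, 2013;498:76–99.

[13] Incitti R. The growth function of context-free languages, Theoretical Computer Science, 2001;255:601–605.

[14] Kasprzik A, Yoshinaka R. Distributional learning of simple context-free tree grammars, in: Proc. ALT'11, LNAI 6925, 2011, pp. 398–412.

[15] Kuriyama T. The value of finite observation in positive-data learning of multiple context-free languages, 2026, arXiv:2605.11644.

[16] Lempel A, Even S, Cederbaum I. An algorithm for planarity testing of graphs, in: Theory of Graphs (Rome, 1966), Gordon and Breach, 1967, pp. 215–232.

[17] Moore EF. Gedanken-experiments on sequential machines, in: Automata Studies, Princeton University Press, 1956, pp. 129–153.

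[18] Shoudai T, Matsumoto S, Suzuki Y, Uchida T. Distributional learning of graph languages generated by fixed-interface clause systems, 2026, arXiv:2604.26333.

[19] Yoshinaka R. Identification in the limit of (k,l)-substitutable context-free languages, in: Proc. ICGI'08, LNAI 5278, 2008, pp. 266–279.

[20] Yoshinaka R. Efficient learning of multiple context-free languages with multidimensional substitutability from positive data, Theoretical Computer Science, 2011;412(19):1821–1831.
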